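\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\DM}{\mathbb D_{\mathrm{Mp}}}
\newcommand{\G}{\mathcal G}
\newcommand{\Gp}{\mathcal G^{\mathrm{pw}}}
\newcommand{\Ne}{\mathcal N_\varepsilon}
\newcommand{\jet}{\mathbf j}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Width Estimates for Metaplectic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
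\maketitle

\begin{abstract}
Metaplectic neural networks multiply each neuron by a quadratic chirp.
Experiments of Abdeljawad, Carioni and Cordero suggest that the benefit grows as
the target moves up the spectrum of the harmonic oscillator. We determine the
size of the gain for shallow networks. With a Gaussian activation, the least
width that approximates the $n$-th Hermite function to a fixed relative error is
of order $n$ for ordinary networks and for every fixed metaplectic dictionary. It
is of order $n^{1/3}$ when each neuron has its own chirp. The lower bounds put no
restriction on the weights, and they hold up to a logarithmic factor for ReLU and
spline activations. The exponent $1/3$ persists for all curved one-dimensional
WKB states, and the governing quantity is the affine arclength of the classical
phase-space curve. We also deduce that the approximate Gaussian rank of the Fock
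state $|n\rangle$ is of order $n^{1/3}$. The main tool is an extension of van der
Corput's third-derivative estimate to arbitrary linear combinations of $N$
complex Gaussians.
\end{abstract}

\noindent\textbf{Keywords:} Metaplectic Neural Network, Width Lower Bound,
Schr\"odinger Equation, Gaussian Rank, Tur\'an Inequality

\noindent\textbf{2020 MSC:} 41A25, 41A30, 41A46, 42B20, 68T07, 81Q20.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Oscillatory functions are expensive for shallow neural networks. A standard
neuron produces a bounded number of oscillations, so the width has to grow in
proportion to the frequency of the target. For wave and quantum problems it is
therefore natural to build oscillations into the neurons, and to ask how much
width this can save.

Abdeljawad, Carioni and Cordero \cite{ACC} proposed a dictionary that comes from
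the metaplectic representation. In one dimension, a free symplectic matrix
$S=(S_{ij})$ determines the chirp rate $M=S_{11}/S_{12}$ and the atoms
\begin{equation}\label{eq:DS}
\mathbb D_S=\{x\mapsto\sigma(\omega x+\beta)\cos(\pi Mx^2-\theta):\ \omega,\beta,\theta\in\R\}.
\end{equation}
Ordinary neurons correspond to $M=0$. Extending the theorem of Barron
\cite{Barron}, they proved the rate $N^{-1/2}$ on the associated metaplectic
Barron spaces. They then trained deep networks with adjustable chirps on the
eigenmodes $\phi_n$ of the harmonic oscillator, and observed an advantage over
plain networks that increases with $n$. Later work treats universality of
metaplectic neural operators \cite{AR} and approximation bounds for related
phase-adapted dictionaries \cite{HLLS}. To our knowledge, the width needed for
$\phi_n$ has not been determined.

Upper bounds of the relevant kind are familiar in signal processing, where a
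smooth phase is replaced by a piecewise quadratic one. This is the idea behind
chirplets and chirplet chains \cite{MH,Candes,CMP}. The difficulty lies in the
lower bound. Entropy arguments, as in \cite{SX}, concern the worst function in a
large class and do not apply to one explicit target. Estimates for the
correlation between the target and a single atom are useful only if the
coefficients are controlled. For example, $\phi_n$ is a limit of linear
combinations of $n+1$ Gaussians, all of which converge to the ground state and
hence become orthogonal to $\phi_n$.

The same obstacle appears in quantum optics. There the least number of Gaussians
whose span approximates a state is called its approximate Gaussian rank, and it
governs the cost of classical simulation algorithms \cite{DK,HTFY}. Cottier and
Chabaud \cite{CC} obtained lower bounds for Gaussians of one fixed shape from
Hankel matrices, and asked whether such bounds can be extended to the Gaussian
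rank. Wei, Wu, Liu and Liu \cite{WWLL} proved that the rank of tensor powers of
a fixed non-Gaussian state grows exponentially. Their theorem concerns the number
of copies, whereas the present problem concerns the energy of a single mode.

\subsection{Main contributions}

We compare \eqref{eq:DS} with the dictionary of trainable chirps
\begin{equation}\label{eq:DM}
\DM=\{x\mapsto\sigma(\omega x+\beta)\cos P(x):\ \omega,\beta\in\R,\ P\in\R[x],\ \deg P\le2\},
\end{equation}
which contains every $\mathbb D_S$ and all its translates. Let
$\Ne(f;\mathbb D)$ be the least width that achieves relative $L^2$ error
$\varepsilon\in(0,1)$. For the Gaussian activation and every fixed $S$, we prove
in Theorem~\ref{thm:hermite} that
\begin{equation}\label{eq:intro1}
\Ne(\phi_n;\mathbb D_S)\asymp n,\qquad \Ne(\phi_n;\DM)\asymp n^{1/3}.
\end{equation}
Thus a fixed metaplectic transform does not improve the order of the width,
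while trainable chirps reduce it to its cube root and no further. All parameters
are unrestricted. For ReLU and spline activations the same holds, again with
unrestricted parameters, up to a factor $\log^4n$ in the second relation. For the
activation $\tanh(t+1)-\tanh t$ of \cite{ACC} we obtain the same two exponents
when the output weights are polynomially bounded.

The central result is Theorem~\ref{thm:vdc}. If
$\Lambda\le|\varphi'''|\le2\Lambda$ on an interval $J$, then every linear
combination $g$ of $N$ complex Gaussians satisfies
\begin{equation}\label{eq:intro2}
\Big|\int_Jg(x)e^{-i\varphi(x)}\,dx\Big|\le CN^{1/2}\Lambda^{-1/6}\|g\|_{L^2(J)}
\end{equation}
with an absolute constant. For $N=1$ this follows from van der Corput's lemma
\cite[Chapter VIII]{Stein}, and for orthogonal terms it would then follow from
the Cauchy--Schwarz inequality. The content of \eqref{eq:intro2} is that
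cancellation between the terms gains at most a constant factor.

From \eqref{eq:intro2} we derive the width $\lambda^{1/3}$ for all curved WKB
states of frequency $\lambda$ (Theorem~\ref{thm:wkb}). We also show that the
energy of $\alpha e^{i\lambda\varphi}$ captured by $N$ Gaussians is comparable to
the largest mass carried by a part of the curve $\xi=\varphi'(x)$ of affine
arclength $N\lambda^{-1/3}$ (Theorem~\ref{thm:affine}). This is an analogue of
the role of affine arclength in polygonal approximation \cite{MV}. For Fock
states we find that the best fidelity with $N$ Gaussians is comparable to
$\min\{1,Nn^{-1/3}\}$, uniformly in $N$ and $n$ (Theorem~\ref{thm:fock}).
Finally, Corollary~\ref{cor:dyn} gives a dichotomy between quadratic and
non-quadratic potentials for the time-dependent Schr\"odinger equation.

The proof of \eqref{eq:intro2} compares two scales. Normalize $\Lambda=1$, and
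follow the curve $\xi=\varphi'(x)$ for a distance $s$ from a typical point. This
arc lies in a box of area about $s^3$. Each Gaussian is concentrated near a line,
and for $N\le|J|$ only about $s$ of these lines are relevant to the box. We show
that cancellation among $k$ Gaussians can hide a factor of at most about
$\exp(k^2\log s)$. Since $s^2\log s$ is much smaller than $s^3$, the terms that
miss a smaller box can be deleted, and we iterate until no term remains. The
estimate on cancellation is in the spirit of the Tur\'an--Nazarov inequality for
linear exponents \cite{Nazarov}. It starts from Wronskians and the Frobenius
factorization, which are established tools for counting the zeros of such sums
\cite{VP,KPT,BKLNZ}.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:loc} proves the
cancellation estimates and the deletion step, and Section~\ref{sec:vdc} proves
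\eqref{eq:intro2}. Section~\ref{sec:wkb} treats WKB states, and
Section~\ref{sec:schr} applies the results to the Schr\"odinger equation. Three
elementary lemmas are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_2$ for the norm of $L^2(\R)$ and $D(z,\rho)$ for a closed
disc. The constants $c,C>0$ may change from line to line. They are absolute in
Sections~\ref{sec:loc} and~\ref{sec:vdc}.

\subsection{Activations and width}

Let $\Sigma_N(\mathbb D)$ be the set of linear combinations of $N$ atoms of
$\mathbb D$. We allow complex output weights. For a real target this makes no
difference, since one can take real parts. Set
\[
\Ne(f;\mathbb D)=\min\{N:\ \|f-g\|_2\le\varepsilon\|f\|_2\text{ for some }g\in\Sigma_N(\mathbb D)\}.
\]
We consider real activations of three types.
\begin{itemize}
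\item[(G)] $\sigma(t)=p(t)e^{-t^2}$ for a polynomial $p$, and $\int\sigma\ne0$.
\item[(P)] $\sigma$ is piecewise polynomial with finitely many pieces, and some
finite combination of its translates has compact support and nonzero integral.
Examples are $\mathrm{ReLU}^k$ and B-splines.
\item[(S)] $\sigma$ is a Schwartz function with $\int\sigma\neq0$, such as
$\tanh(t+1)-\tanh t$.
\end{itemize}
Our targets depend on a large parameter $\lambda$. \emph{For type (S), and only
for this type, the definition of $\Ne$ is restricted to output weights of modulus
at most $\lambda^K$}, where $K\ge1$ is arbitrary but fixed.

\subsection{Sums of Gaussians}

A \emph{Gaussian} is a function $e^q$, where the \emph{exponent} $q$ is a complex
quadratic polynomial with $\re q''<0$. Metaplectic operators map Gaussians to
Gaussians \cite[Chapter 4]{Folland}. Let $\G_N$ be the set of sums
$\sum_{j=1}^Nc_je^{q_j}$ with $c_j\in\mathbb C$. Let $\Gp_N$ be the larger set in
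which the $c_j$ are step functions having at most $N$ jump points altogether. The
\emph{$N$-term fidelity} of $u\in L^2(\R)$ is
\[
\mathcal F_N(u)=\sup_{0\ne g\in\G_N}\frac{|\langle u,g\rangle|^2}{\|g\|_2^2}
=\|u\|_2^2-\inf_{g\in\G_N}\|u-g\|_2^2 .
\]

\begin{lemma}\label{lem:reduce}
Let $g\in\Sigma_N(\DM)$.
\begin{itemize}
\item[(a)] If $\sigma=pe^{-t^2}$, then $g$ is a locally uniform limit of
elements of $\G_{2(1+\deg p)N}$.
\item[(b)] For type (P), $g$ is a locally uniform limit of elements of
$\Gp_{C_\sigma N}$, apart from its values at finitely many points.
\item[(c)] For type (S), fix $\eta>0$ and let $N\le\lambda$, with output weights
bounded by $\lambda^K$. Replacing $\sigma$ by a suitable $pe^{-t^2}$, with $p$
real and $\deg p\le\lambda^\eta$, changes $g$ by $o(1)$ uniformly on $\R$ as
$\lambda\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Write each cosine as a sum of two exponentials. If $\re q''\le0$, then
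\[
x^le^{q(x)}=\lim_{\delta\downarrow0}\delta^{-l}(e^{\delta x}-1)^le^{q(x)-\delta x^2}
\]
locally uniformly. For $0\le l\le l_0$ the right side involves only the exponents
$q+j\delta x-\delta x^2$ with $0\le j\le l_0$. This gives (a) and (b). For (c),
truncate the dilated Hermite expansion of $\sigma$, which converges uniformly
faster than any power of the degree.
\end{proof}

\subsection{Phase-space boxes}

Let $\gamma_\tau(t)=(\tau/2\pi)^{1/2}e^{-\tau t^2/2}$, and consider the
short-time Fourier transform and the weighted norm
\[
V_\tau f(x,\xi)=\int f(t)e^{-i\xi t}\gamma_\tau(x-t)\,dt,
\qquad \|f\|_*=\|(1+|t|)^{-1}f\|_2 .
\]
For $\tau'<\tau$, the semigroup property of the Gaussian gives
\begin{equation}\label{eq:semigroup}
V_{\tau'}f(\cdot,\xi)=V_\tau f(\cdot,\xi)*\gamma_{\tau''},\qquad 1/\tau''=1/\tau'-1/\tau .
\end{equation}

\begin{definition}
To the box $E=E(a,b)=[-a,a]\times[-b,b]$ we attach $A=ab$, $\tau=b/a$, and the
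seminorm $[f]_E=\sup_E|V_\tau f|$. An exponent $q$ is \emph{visible from $E$} if
\[
|q'(0)|\le32\,(b+a|q''|).
\]
\end{definition}

Geometrically, visibility means that the complex line $\xi=-iq'(x)$ meets a
complex dilate of $E$. In the coordinate $z=x/a-i\xi/b$, completing the square
gives
\begin{equation}\label{eq:bargmann}
|V_\tau f(x,\xi)|=|F(z)|\,e^{-A(\im z)^2/2},\qquad F(z)=(f*\gamma_\tau)(az),
\end{equation}
where $F$ is entire. If $f=e^q$ is a Gaussian, then $F=e^Q$ with
$Q'(z)=b\,q'(az)/(\tau-q'')$. For an affine function $\ell$ put
$\|\ell\|=|\ell(0)|+|\ell'|$. Since
$\max\{\tau,|q''|\}\le|\tau-q''|\le\tau+|q''|$, we have
\begin{align}
&|Q''|\le A,\quad\text{and}\quad\|Q'\|\le65A\ \text{ if $q$ is visible from $E$},\label{eq:vis1}\\
&|Q'(z)|\le2A\ \text{ for some }|z|\le2\quad\Longrightarrow\quad|q'(0)|\le2b+4a|q''|.\label{eq:vis2}
\end{align}

\subsection{WKB states and Hermite functions}

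\begin{definition}
A \emph{WKB family} is a family of unit vectors in $L^2(\R)$, indexed by an
unbounded set of $\lambda\ge2$, of the form
\[
u_\lambda=\sum_{\nu}\zeta_{\nu,\lambda}\,\alpha_\nu e^{i\lambda\varphi_\nu}+o(1)\quad\text{in }L^2(\R).
\]
Here the sum is finite, $|\zeta_{\nu,\lambda}|=1$, each $\alpha_\nu\in L^2(\R)$
vanishes outside an open set $\Omega_\nu$, and $\varphi_\nu\in C^3(\Omega_\nu)$
is real. The family is \emph{curved} if each $\varphi_\nu'''$ has no zero in
$\Omega_\nu$.
\end{definition}

Let $\phi_n$ be the normalized Hermite function, $\lambda=2n+1$, and
$\tilde\phi_n(x)=\lambda^{1/4}\phi_n(\lambda^{1/2}x)$. The Plancherel--Rotach
formula \cite[Theorem 8.22.9]{Szego} states that
\begin{equation}\label{eq:PR}
\tilde\phi_n(x)=\sqrt{2/\pi}\,(1-x^2)^{-1/4}\cos\big(\lambda\Phi(x)-n\pi/2\big)+O(1/n),
\qquad\Phi(x)=\int_0^x\sqrt{1-t^2}\,dt,
\end{equation}
uniformly on compact subsets of $(-1,1)$. The limiting density
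$\pi^{-1}(1-x^2)^{-1/2}$ has mass one. Hence the main term, extended by zero,
approximates $\tilde\phi_n$ up to $o(1)$ in $L^2(\R)$. As
$\Phi'''=-(1-x^2)^{-3/2}$, the $\tilde\phi_n$ form a curved WKB family.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Phase-Space Localization of Gaussian Sums}\label{sec:loc}

\subsection{Tur\'an-type estimates}

Let $Q_1,\dots,Q_k$ be polynomials of degree at most two with distinct
derivatives $\ell_j=Q_j'$. The functions $e^{Q_j}$ are linearly independent, and
we denote their span by $\mathcal V$. For $I\subset\{1,\dots,k\}$, the Wronskian
of $(e^{Q_j})_{j\in I}$ equals $w_I\exp(\sum_{j\in I}Q_j)$, where $w_I$ is a
nonzero polynomial of degree at most $k^2/2$. We write $w_j=w_{\{1,\dots,j\}}$,
$w_0=1$ and $w=w_k$. The jet $\jet F=(F,F',\dots,F^{(k-1)})$ is measured in the
maximum norm.

Both estimates of this subsection are first proved on a large circle that avoids
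the zeros of the relevant Wronskians. The following lemma brings them back.

\begin{lemma}\label{lem:transfer}
Let $T$ be a linear map from $\mathcal V$ to the entire functions, and let
$R\ge4$. Suppose that $|TF(z)|\le K|\jet F(z)|$ for all $F\in\mathcal V$ and
$|z|=R$. Then, for $|z_0|\le2$ and $0<\eta\le1$,
\[
\sup_{D(z_0,\eta/4)}|TF|\le K\,(2kR/\eta)^{Ck^2}\sup_{D(z_0,\eta)}|F|.
\]
\end{lemma}

\begin{proof}
By Cramer's rule, $w\,TF=\sum_{l<k}b_lF^{(l)}$ with entire functions $b_l$
independent of $F$. Where $w(z)\ne0$, the vector $\jet F(z)$ is arbitrary. Hence
$|b_l|\le K|w|$ on $|z|=R$, and so $|b_l|\le K\max_{|\zeta|=R}|w(\zeta)|$ on
$D(0,R)$.

Choose a circle centered at $z_0$, with radius in $[\eta/4,\eta/2]$, at distance
at least $\eta/(8k^2)$ from the zeros of $w$. For $z$ on this circle, factoring
$w$ and using Cauchy's estimate give
\[
\max_{|\zeta|=R}|w(\zeta)|\le(1+16k^2R/\eta)^{k^2}|w(z)|,
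\qquad|\jet F(z)|\le(2k/\eta)^k\sup_{D(z_0,\eta)}|F|.
\]
This bounds $TF$ on the circle, and the maximum principle bounds it inside.
\end{proof}

\begin{lemma}\label{lem:ode}
Put $\mu_j=\ell_j+w_j'/w_j-w_{j-1}'/w_{j-1}$. Let $\rho\ge1$, and suppose that
$w_j\ne0$ and $|\mu_j|\le H$ on $D(z,\rho)$ for all $j$. Then, for
$F\in\mathcal V$ and $|t|\le\rho$,
\[
|F(z+t)|\le3(k+H)^ke^{(1+H)|t|}\,|\jet F(z)|.
\]
\end{lemma}

\begin{proof}
Set $u_0=F$ and $u_j=u_{j-1}'-\mu_ju_{j-1}$. The Frobenius factorization of the
differential equation of $\mathcal V$ says that $u_k=0$. To compute $u_j(z)$ for
$j<k$, we may replace $F$ by its Taylor polynomial of degree $k-1$, which is
bounded by $3|\jet F(z)|$ on $D(z,1)$. Cauchy's estimate on the discs of radii
$1-j/k$ gives $|u_j(z)|\le3(k+H)^j|\jet F(z)|$. Now apply Gronwall's inequality
to the system $u_{j-1}'=\mu_ju_{j-1}+u_j$.
\end{proof}

\begin{proposition}[Growth of a cluster]\label{prop:growth}
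Suppose that $\|\ell_j\|\le k^{-3}$ for all $j$. Then, for $F\in\mathcal V$,
$|z_0|\le2$, $0<\eta\le1$ and $z\in\mathbb C$,
\[
|F(z)|\le(2k/\eta)^{Ck^2(1+|z|^2)}\sup_{D(z_0,\eta)}|F|.
\]
\end{proposition}

\begin{proof}
Let $\rho=|z|+2$. The polynomials $w_1,\dots,w_k$ have at most $k^3/2$ zeros in
total. Hence some circle $|\zeta|=R$ with $4\le R\le4+3k^3\rho$ is at distance at
least $2\rho$ from all of them. Within distance $\rho$ of this circle we have
$|\mu_j|\le H:=C\rho+k^2/\rho$. By Lemma~\ref{lem:ode}, the map
$TF=F(\cdot+z-z_0)$ satisfies the hypothesis of Lemma~\ref{lem:transfer} with
$K=3(k+H)^ke^{(1+H)\rho}$. Evaluate the conclusion at $z_0$, and note that
$\log K+Ck^2\log(2kR/\eta)\le C'k^2\rho^2\log(2k/\eta)$.
\end{proof}

For $F=\sum_jc_je^{Q_j}$ we write $F_I=\sum_{j\in I}c_je^{Q_j}$. The next estimate
requires no separation inside $I$ or inside its complement.

\begin{proposition}[Separation of clusters]\label{prop:split}
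Let $B\ge2k$. Suppose that $\|\ell_j\|\le B$ for all $j$, and that
$\|\ell_i-\ell_j\|\ge1/B$ for $i\in I$ and $j\notin I$. Then, for
$F\in\mathcal V$ and $|z_0|\le2$,
\[
\sup_{D(z_0,1/(4B))}|F_I|\le B^{Ck^2}\sup_{D(z_0,1/B)}|F|.
\]
\end{proposition}

\begin{proof}
We may assume that $I$ and its complement $I'$ are nonempty. Let $w_{p,s}$ be the
polynomial attached to the first $p$ elements of $I$ together with the first $s$
elements of $I'$. These polynomials and the differences $\ell_i-\ell_j$, for
$i\in I$ and $j\in I'$, have at most $k^4$ zeros in total. Choose a circle
$|z|=R$, with $4\le R\le B^{13}/2$, at distance at least $B^9$ from all of them,
and let $z$ lie on it.

If such a difference $\ell=\ell_i-\ell_j$ has a zero $\zeta$, then
\[
|\ell(z)|=\|\ell\|\,\frac{|z-\zeta|}{1+|\zeta|}\ge\frac1B\cdot\frac{B^9}{1+R+B^9}\ge B^{-5}.
\]
The same bound holds if $\ell$ is constant. Let $i$ be the $p$-th element of $I$
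and $j$ the $s$-th element of $I'$. Jacobi's identity for Wronskians,
$W(\mathbf y)W(\mathbf y,u,v)=W(W(\mathbf y,u),W(\mathbf y,v))$, gives at $z$
\[
\left|\frac{w_{p,s}\,w_{p-1,s-1}}{w_{p,s-1}\,w_{p-1,s}}\right|
=\left|\ell_j-\ell_i+\frac{w_{p-1,s}'}{w_{p-1,s}}-\frac{w_{p,s-1}'}{w_{p,s-1}}\right|
\ge B^{-5}-k^2B^{-9}\ge B^{-6}.
\]
The product over all $p,s\ge1$ telescopes, so
$|w/(w_Iw_{I'})|\ge B^{-6k^2}$ at $z$.

Consider the linear map that sends the derivatives of $F_I$ of order less than
$|I|$ and those of $F_{I'}$ of order less than $|I'|$, all taken at $z$, to
$\jet F(z)$. Its determinant is $\pm w/(w_Iw_{I'})$. Apply Lemma~\ref{lem:ode}
separately to $I$ and $I'$, with $\rho=1$ and $H=B^{15}$, and then Cauchy's
estimate on $D(z,1/H)$. This bounds the entries of the map by $B^{Ck}$. By
Cramer's rule the entries of its inverse are at most $B^{Ck^2}$. In particular
$|F_I(z)|\le B^{Ck^2}|\jet F(z)|$. Lemma~\ref{lem:transfer} with $TF=F_I$ and
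$\eta=1/B$ completes the proof.
\end{proof}

\subsection{Deleting invisible terms}

We now show that a Gaussian sum can be shortened on passing to a smaller box,
however large its coefficients are.

\begin{proposition}[Deletion step]\label{prop:step}
There is an absolute constant $c_1>0$ with the following property. Let
$E=E(a,b)$ with $2\le a\le b$, let $0<\vt\le1/4$ and $k\ge1$, and assume
\begin{equation}\label{eq:sparse}
k^2\log A\le c_1\vt^3A.
\end{equation}
Let $E'=E(a',b/16)$ with $a/4\le a'\le(1-3\vt)a$. Suppose that $\|f\|_*\le1$,
that all exponents of $h\in\G_k$ are visible from $E$, and that $[f-h]_E\le1$.
Then $h$ has a possibly empty subsum $h'$ whose exponents are visible from $E'$
and which satisfies
\[
[f-h']_{E'}\le[f-h]_E+e^{-m},\qquad m=10^{-5}\vt^3A .
\]
\end{proposition}

\begin{proof}
We take $c_1$ so small that $Ck^2\log A\le m$ for each absolute constant $C$
below. In particular $A$ is large, $k\le A$ and $\vt\ge A^{-1/3}$. We use the
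coordinate $z$ of \eqref{eq:bargmann}, and write $H_u(z)=|V_\tau u(x,\xi)|$ and
\[
U_s=\{z:\ |\re z|\le1-s,\ |\im z|\le1-s\}.
\]
The Cauchy--Schwarz inequality gives
$H_f(z)\le C\tau^{1/4}(1+|x|)\le CA(1+|z|)$. Hence $H_h\le CA$ on $U_0$.

\emph{Step 1: A concave envelope for each cluster.}
Merge proportional terms of $h$, and let $F=\sum c_je^{Q_j}$ be its transform in
\eqref{eq:bargmann}. Put $B=A^4$. By \eqref{eq:vis1},
$\|\ell_j\|\le65A\le B$. Join $i$ and $j$ when $\|\ell_i-\ell_j\|<1/B$, and call
the connected components clusters. For a cluster $I$, let $h_I$ be the
corresponding subsum, which we may assume is nonzero, and let $Q_I$ be one of the
$Q_j$ with $j\in I$. Then $\|\ell_j-Q_I'\|\le k/B\le k^{-3}$ for $j\in I$. Define
\[
K_I=\sup_{D(0,1)}|F_Ie^{-Q_I}|,\qquad
p_I(z)=\log K_I+\re Q_I(z)-\tfrac12A(\im z)^2 .
\]
The real quadratic polynomial $p_I$ is bounded above, because the short-time
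Fourier transform of a Gaussian is bounded. It is therefore concave. By
\eqref{eq:vis1}, its Hessian has norm at most $2A$.
Proposition~\ref{prop:growth}, applied to $F_Ie^{-Q_I}$, gives
\begin{equation}\label{eq:env1}
H_{h_I}(z)\le\exp\big(p_I(z)+m(1+|z|^2)\big),\qquad z\in\mathbb C .
\end{equation}

Let $z_0\in U_\vt$. The same proposition bounds $K_I$ by
$A^{Ck^2}\sup_{D(z_0,1/(4B))}|F_Ie^{-Q_I}|$. On $D(z_0,1/B)\subset U_0$, the
functions $\re Q_I$ and $A(\im z)^2/2$ vary by at most one.
Proposition~\ref{prop:split} therefore yields
$e^{p_I(z_0)}\le A^{Ck^2}\sup_{U_0}H_h$. Thus
\begin{equation}\label{eq:env2}
p_I\le m\quad\text{on }U_\vt .
\end{equation}

\emph{Step 2: Selection of the subsum.}
Delete the clusters for which $p_I<-6m$ throughout $U_{2\vt}$, and let $h'$ be
the remaining sum. By \eqref{eq:env1},
\begin{equation}\label{eq:inner}
H_{f-h'}\le[f-h]_E+ke^{-3m}\le[f-h]_E+e^{-2m}\quad\text{on }U_{2\vt}.
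\end{equation}
For each retained cluster choose $z_I\in U_{2\vt}$ with $p_I(z_I)\ge-6m$. By
\eqref{eq:env2}, $p_I\le m$ on $D(z_I,\vt)$. Taylor's formula gives
\[
|\nabla p_I(z_I)|\le7m/\vt+A\vt\le A/2 .
\]
Hence $|\ell_j(z_I)|\le A/2+A+1\le2A$ for $j\in I$. By \eqref{eq:vis2}, all
exponents of $h'$ are visible from $E'$.

Concavity also gives $p_I(z)\le m+7m|z-z_I|/\vt$ on all of $\mathbb C$. Together
with \eqref{eq:env1} and the bound for $H_f$, this implies
\begin{equation}\label{eq:outer}
H_{f-h'}(z)\le\exp\big(30\,m\vt^{-1}(1+|z|^2)\big),\qquad z\in\mathbb C .
\end{equation}

\emph{Step 3: Change of window.}
The parameter of $E'$ is $\tau'=b/(16a')\in[\tau/16,\tau/4]$. By
\eqref{eq:semigroup},
\[
|V_{\tau'}(f-h')(x,\xi)|\le\mathbb E\,H_{f-h'}(z+X),
\]
where $X$ is a real centered normal variable of variance at most $15/A$. Let
$(x,\xi)\in E'$. If $|X|\le\vt$, then $z+X\in U_{2\vt}$ and \eqref{eq:inner}
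applies. If $|X|>\vt$, the exponent in \eqref{eq:outer} at $z+X$ is at most
$30\cdot10^{-5}\vt^2A(5+2X^2)\le AX^2/120$. This event contributes at most
\[
e^{-A\vt^2/120}\,\mathbb E\,e^{AX^2/60}\le\sqrt2\,e^{-A\vt^2/120}\le e^{-2m}.
\]
Since $2e^{-2m}\le e^{-m}$, the proof is complete.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A van der Corput Inequality for Metaplectic Networks}\label{sec:vdc}

In this section we iterate the deletion step along the curve $\xi=\varphi'(x)$.
Part (iii) of the theorem is a refinement needed only for
Theorem~\ref{thm:affine}.

\begin{theorem}[$N$-term van der Corput inequality]\label{thm:vdc}
Let $J$ be a compact interval, let $N\ge1$, and let $\varphi\in C^3(J)$ be real
with $0<\Lambda\le|\varphi'''|\le2\Lambda$. There is an absolute constant $C$ such
that
\begin{equation}\label{eq:vdc}
\Big|\int_Jge^{-i\varphi}\,dx\Big|^2\le C\,N^*\Lambda^{-1/3}\,\|g\|_{L^2(J)}^2
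\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] $g\in\G_N$ and $N^*=N$.
\item[(ii)] $g\in\Gp_N$ and $N^*=N\log^4(2N)$.
\item[(iii)] $g\in\G_N$, $R\ge1$, and $N^*=N_R+N^{5/6}+\delta(R)N$. Here
$\delta$ is an absolute function with $\delta(R)\to0$ as $R\to\infty$, and $N_R$
is the number of exponents $q$ of $g$ such that, for some $y\in J$,
\begin{equation}\label{eq:active}
|q'(y)-i\varphi'(y)|\le32\big(R^2\Lambda^{1/3}+R\Lambda^{-1/3}|q''-i\varphi''(y)|\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By dilation we may take $\Lambda=1$. Let $f=g\mathbf 1_J$, which we may assume is
nonzero in $L^2$. For $y\in J$ and a function $u$, put
\[
u_y(t)=u(y+t)\exp\big(-i\varphi'(y)t-i\varphi''(y)t^2/2\big).
\]
This operation maps a Gaussian $e^q$ to a Gaussian, whose exponent we denote by
$q_y$. The argument has four steps.

\emph{Step 1: A chain of boxes.}
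Let $C_0$ be a large absolute constant. In cases (i) and (iii), let $r_0=C_0$ and
let $L\ge0$ be the least integer with $4^L\ge N^{5/6}$. In case (ii), let
$r_0=C_0\log^4(2N)$ and $L=0$. For $r\ge r_0$ and $l\ge0$ define
\[
\vt_l=\frac1{6(l+1)^2},\qquad b_l=16^lr^2,\qquad
a_l=\begin{cases}4^lr,&l\le L,\\ a_{l-1}/(1-3\vt_l),&l>L.\end{cases}
\]
Put $E_l=E(a_l,b_l)$, $A_l=a_lb_l$ and $k_l=\min\{N,(l+1)^24^l\}$. For $l\ge1$,
\[
a_l/4\le a_{l-1}\le(1-3\vt_l)a_l,\qquad a_l\le\min\{4^lr,\ 2\cdot4^Lr\}.
\]

We check \eqref{eq:sparse} for $k_l,\vt_l,A_l$ and all $l\ge1$. Since
$A_l\le64^lr^3$, it suffices that
\begin{equation}\label{eq:need}
A_l/k_l^2\ge C(l+1)^6(l+\log r).
\end{equation}
In cases (i) and (iii), the left side is at least $4^l(l+1)^{-4}r^3$ for
$l\le L$. For $l>L$ it is at least $4^L16^lr^3/4^{12L/5}\ge2^lr^3$. In case (ii)
it is at least $4^lr^3$ if $4^l\ge N^2$. Otherwise it is at least
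$(l+1)^{-4}r^3$, and $l+1\le C\log(2N)\le Cr^{1/4}$. In every case
\eqref{eq:need} holds once $C_0$ is large. As $A_l\ge16^lr^3$, we can also ensure
that
\begin{equation}\label{eq:errors}
\sum_{l\ge1}\exp(-10^{-5}\vt_l^3A_l)\le e^{-r}\le1/2 .
\end{equation}

\emph{Step 2: Most points are regular.}
Let $q_1,\dots,q_N$ be the exponents of $g$. Call $y\in J$ \emph{$r$-regular} if
\begin{itemize}
\item[(R1)] the interval $[y-4^{L+1}r,\,y+4^{L+1}r]$ lies in $J$ and contains no
jump of the coefficients of $g$;
\item[(R2)] none of the $q_{j,y}$ is visible from $E_0$;
\item[(R3)] for each $l\ge1$, at most $(l+1)^24^l$ of the $q_{j,y}$ are visible
from $E_l$.
\end{itemize}
Let $X(r)$ be the set of points of $J$ that are not $r$-regular. Condition (R1)
fails on a set of measure at most $CN'r$, where $N'=N$ in case (ii) and
$N'=N^{5/6}$ otherwise.

Visibility from $E_l$ implies visibility from $E(s,s^2)$ with $s=4^lr$. For $q_y$
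the latter is exactly \eqref{eq:active} with $R=s$. By Lemma~\ref{lem:count},
each exponent has this property on a set of $y$ of measure at most $Cs$, and
this set is nonempty for only $N_s$ exponents. Markov's inequality gives
\begin{equation}\label{eq:bad}
|X(r)|\le Cr\Big(N'+\sum_{l\ge0}\frac{N_{4^lr}}{(l+1)^2}\Big).
\end{equation}

\emph{Step 3: Smallness at regular points.}
Let $y$ be $r$-regular. We claim that
\begin{equation}\label{eq:small}
[f_y]_{E_0}\le e^{-r}\|f_y\|_* .
\end{equation}
Normalize $\|f_y\|_*=1$. Let $h\in\G_N$ be the sum with exponents $q_{j,y}$ that
agrees with $f_y$ for $|t|\le4^{L+1}r$, as provided by (R1). The function
$f_y-h$ is bounded, and its support has distance at least $2r$ from
$[-a_l,a_l]$. Since $b_l/a_l\to\infty$, it follows that $[f_y-h]_{E_l}\to0$.
Moreover, all exponents of $h$ are visible from $E_l$ for large $l$.

Start at such an index $l_*$ with $[f_y-h]_{E_{l_*}}\le1/2$, and apply
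Proposition~\ref{prop:step} to $(E_l,E_{l-1})$ for $l=l_*,\dots,1$. By (R3), the
current sum has at most $k_l$ terms at each stage. By \eqref{eq:errors}, the
accumulated error never exceeds one. By (R2), the final sum is empty. Hence
$[f_y]_{E_0}\le[f_y-h]_{E_{l_*}}+e^{-r}$, and \eqref{eq:small} follows as
$l_*\to\infty$.

\emph{Step 4: Integration along the curve.}
Fix a real $\chi\in C_c^\infty(-1,1)$ with integral one. Then
\[
\int_Jge^{-i\varphi}\,dx=\int_\R\mathcal I(y)\,dy,\qquad
\mathcal I(y)=\int_Jg(x)e^{-i\varphi(x)}\chi(x-y)\,dx .
\]
The points $y\notin J$ contribute at most $C\|f\|_2$. For all $y\in J$ we have
$|\mathcal I(y)|\le C\|f_y\|_*$. If $y$ is $r$-regular, then
$\mathcal I(y)=\langle f_y,\psi\rangle$, where
\[
\psi(t)=\chi(t)\exp\big(i\varphi(y+t)-i\varphi'(y)t-i\varphi''(y)t^2/2\big),
\qquad\|\psi\|_{H^1}\le C .
\]
In this case \eqref{eq:small} and Lemma~\ref{lem:test} give
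$|\mathcal I(y)|\le Cr^{-3/2}\|f_y\|_*$.

Since $J$ is bounded, each $y\in J$ belongs to $X(2^jr_0)$ for some $j\ge0$.
Considering the first such $j$, we obtain
\[
|\mathcal I(y)|^2\le C\,\Theta(y)\|f_y\|_*^2,\qquad
\Theta=\sum_{j\ge0}8^{-j}\mathbf 1_{X(2^jr_0)} .
\]
As $\int_J\|f_y\|_*^2\,dy\le2\|f\|_2^2$, the Cauchy--Schwarz inequality and
\eqref{eq:bad} yield
\[
\Big|\int_Jge^{-i\varphi}\,dx\Big|^2\le
Cr_0\Big(N'+\sum_{j,l\ge0}\frac{N_{2^j4^lr_0}}{4^j(l+1)^2}\Big)\|f\|_2^2 .
\]
The bound $N_s\le N$ proves (i) and (ii). For (iii), use also $N_s\le N_R$ for
$s\le R$, and let $\delta(R)$ be the sum of $4^{-j}(l+1)^{-2}$ over the pairs
with $2^j4^lC_0>R$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal Width for WKB States}\label{sec:wkb}

The upper bounds come from the usual chirplet construction. For each type of
activation, a finite combination $\kappa$ of translates of $\sigma$ has integral
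one, bounded variation and rapid decay. Suppose that $|\varphi'''|\le\Lambda$ on
a compact interval $J$, and let $T_y$ be the quadratic Taylor polynomial of
$\varphi$ at $y$. For $0<\delta\le1$ and $h=(\delta/\Lambda)^{1/3}$, set
\begin{equation}\label{eq:chain}
g(x)=\delta\sum_{y\in J\cap\delta h\mathbb Z}\kappa\Big(\frac{x-y}h\Big)e^{iT_y(x)} .
\end{equation}
This sum has at most $1+\delta^{-4/3}\Lambda^{1/3}|J|$ terms, each a combination
of $C_\sigma$ atoms of $\DM$. By Lemma~\ref{lem:quasi},
\begin{equation}\label{eq:chainerr}
g=\mathbf 1_Je^{i\varphi}(1+e_1)+e_2,\qquad
\|e_1\|_\infty\le C_\sigma\delta,\quad\|e_2\|_2\le C_\sigma h^{1/2}.
\end{equation}

\begin{theorem}[Cube-root law]\label{thm:wkb}
Let $(u_\lambda)$ be a WKB family and $0<\varepsilon<1$. For every activation of
type (G), (P) or (S), and all large $\lambda$, we have
$\Ne(u_\lambda;\DM)\le C\lambda^{1/3}$. If the family is curved, then
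\[
\Ne(u_\lambda;\DM)\ge
\begin{cases}
c\,\lambda^{1/3}&\text{for type (G)},\\
c\,\lambda^{1/3}(\log\lambda)^{-4}&\text{for type (P)},\\
\lambda^{1/3-o(1)}&\text{for type (S)}.
\end{cases}
\]
The constants depend only on $\varepsilon$, $\sigma$ and the family.
\end{theorem}

\begin{proof}
Let $\varepsilon_1=\min\{\varepsilon/2,(1-\varepsilon)/4\}$. Approximating the
amplitudes by step functions, we find
\begin{equation}\label{eq:steps}
v_\lambda=\sum_jc_{j,\lambda}\mathbf 1_{J_j}e^{i\lambda\varphi_{\nu(j)}},
\qquad\|u_\lambda-v_\lambda\|_2\le\varepsilon_1\quad\text{for large }\lambda .
\end{equation}
The finitely many compact intervals $J_j\subset\Omega_{\nu(j)}$ and the moduli
$|c_{j,\lambda}|$ do not depend on $\lambda$. For the upper bound, apply
\eqref{eq:chainerr} to each term, with $\Lambda=C\lambda$ and a small fixed
$\delta$. The output weights remain bounded.

If the family is curved, we can arrange that $|\varphi_{\nu(j)}'''|$ varies by at
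most a factor two on $J_j$. Let $g\in\Sigma_N(\DM)$ satisfy
$\|u_\lambda-g\|_2\le\varepsilon$. Then
\begin{equation}\label{eq:corr}
\|g\|_2\le2,\qquad|\langle g,v_\lambda\rangle|\ge1-\varepsilon-2\varepsilon_1\ge(1-\varepsilon)/2 .
\end{equation}
We may assume that $N\le\lambda$. Inequality \eqref{eq:vdc} is preserved under
limits in $L^2(J)$. Hence Lemma~\ref{lem:reduce} and Theorem~\ref{thm:vdc} give
\[
|\langle g,v_\lambda\rangle|\le C(N^*)^{1/2}\lambda^{-1/6}+o(1),
\]
where $N^*$ equals $N$, $N\log^4(2N)$ and $N\lambda^\eta$ for the three types,
with $\eta>0$ arbitrary. Comparison with \eqref{eq:corr} proves the lower bounds.
\end{proof}

The affine arclength of the curve $\xi=\varphi'(x)$ is
$|\varphi'''|^{1/3}\,dx$. It is invariant under affine symplectic maps of the
phase plane, just as $\mathcal F_N$ is invariant under the corresponding
operators. The next theorem shows that it determines the fidelity up to
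constants.

\begin{theorem}[Affine arclength law]\label{thm:affine}
Let $\Omega$ be an open interval, and let $\varphi\in C^3(\Omega)$ be real, with
$\varphi'''$ having $Z<\infty$ zeros. Let $\alpha\in L^2(\Omega)$, extended by
zero, and define
\[
\mathcal M(\rho)=\sup\Big\{\int_X|\alpha|^2\,dx:\ X\subset\Omega\text{ measurable},\
\int_X|\varphi'''|^{1/3}\,dx\le\rho\Big\}.
\]
For $\rho>0$ and $N=\lceil\rho\lambda^{1/3}\rceil$ we have, with absolute
constants,
\[
c\,\mathcal M(\rho)\le\liminf_{\lambda\to\infty}\mathcal F_N(\alpha e^{i\lambda\varphi})
\le\limsup_{\lambda\to\infty}\mathcal F_N(\alpha e^{i\lambda\varphi})\le C(Z+1)\,\mathcal M(\rho).
\]
\end{theorem}

\begin{proof}
Both $\mathcal F_N^{1/2}$ and $\mathcal M(\rho)^{1/2}$ are seminorms of $\alpha$
bounded by $\|\alpha\|_2$. By density we may assume that
$\alpha=\sum_{j=1}^p\alpha_j\mathbf 1_{J_j}$, where the $J_j$ are disjoint compact
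intervals and $0<\Lambda_j\le|\varphi'''|\le2\Lambda_j$ on $J_j$. Splitting $X$
shows that $\mathcal M(k\rho)\le k\mathcal M(\rho)$ for integers $k\ge1$.

\emph{Step 1: Upper bound.}
Fix $R$ with $p\,\delta(R)\le1$. Call an exponent $q$ active on $J_j$ if
\eqref{eq:active} holds at some $y_j\in J_j$ for the phase $\lambda\varphi$ and
$\Lambda=\lambda\Lambda_j$. With $\psi=q'/(i\lambda)-\varphi'$, this implies
\[
|\psi(y_j)|\le C_1\lambda^{-1/3}(1+|q''|/\lambda),
\]
where $C_1$ is independent of $q$ and $\lambda$. If $q$ is active on two
intervals, subtracting the two values of $\psi$ shows that $|q''|/\lambda$ is
uniformly bounded for large $\lambda$. Then $\psi(y_j)=O(\lambda^{-1/3})$ on each
active interval. Three active intervals cannot lie in one component of
$\{\varphi'''\ne0\}$. Indeed, the second divided difference of $\psi$ at the
three points would tend to zero, whereas it equals a value of $-\varphi'''/2$ on
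a fixed compact subset of that component. So for large $\lambda$ each exponent is
active on at most $2(Z+1)$ intervals.

Let $g\in\G_N$ have $N^{(j)}$ exponents active on $J_j$. By
Theorem~\ref{thm:vdc}(iii) and the Cauchy--Schwarz inequality,
\[
|\langle\alpha e^{i\lambda\varphi},g\rangle|^2\le\|g\|_2^2\sum_j|\alpha_j|^2t_j,
\qquad t_j=\min\Big\{|J_j|,\ C\,\frac{N^{(j)}+N^{5/6}+N/p}{(\lambda\Lambda_j)^{1/3}}\Big\}.
\]
For large $\lambda$, subintervals of the $J_j$ of lengths $t_j$ have total affine
arclength at most $C(Z+1)\rho$. Hence
$\sum_j|\alpha_j|^2t_j\le C(Z+1)\mathcal M(\rho)$.

\emph{Step 2: Lower bound.}
Use \eqref{eq:chain} with a Gaussian $\kappa$ and an absolute $\delta$ for which
$\|e_1\|_\infty\le1/2$. Given $X$ as in the definition of $\mathcal M(\rho)$,
choose intervals $J_j'\subset J_j$ of length $c_2|X\cap J_j|$, and let $g_j$ be
the approximant of $\mathbf 1_{J_j'}e^{i\lambda\varphi}$. If the absolute
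constant $c_2$ is small, then $g=\sum_j\alpha_jg_j$ lies in $\G_N$ for large
$\lambda$. By \eqref{eq:chainerr}, testing with $g$ gives
\[
\liminf_{\lambda\to\infty}\mathcal F_N(\alpha e^{i\lambda\varphi})
\ge\frac19\sum_j|\alpha_j|^2|J_j'|=\frac{c_2}9\int_X|\alpha|^2\,dx .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application: The Schr\"odinger Equation}\label{sec:schr}

\subsection{Harmonic-oscillator modes}

We first compare fixed and trainable chirps on the benchmark functions of
\cite{ACC}.

\begin{theorem}[Fixed versus trainable chirps]\label{thm:hermite}
Fix $0<\varepsilon<1$ and a free symplectic matrix $S$, the case $M=0$ of
ordinary networks included. As $n\to\infty$,
\[
\begin{array}{lll}
\text{for type (G):}&\Ne(\phi_n;\mathbb D_S)\asymp n,&\Ne(\phi_n;\DM)\asymp n^{1/3},\\[3pt]
\text{for type (P):}&\Ne(\phi_n;\mathbb D_S)\asymp n,&n^{1/3}(\log n)^{-4}\lesssim\Ne(\phi_n;\DM)\lesssim n^{1/3},\\[3pt]
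\text{for type (S):}&\Ne(\phi_n;\mathbb D_S)=n^{1+o(1)},&\Ne(\phi_n;\DM)=n^{1/3+o(1)}.
\end{array}
\]
\end{theorem}

\begin{proof}
The dictionary $\DM$ is dilation invariant, so the statements about it follow
from \eqref{eq:PR} and Theorem~\ref{thm:wkb}. After the same dilation, a real
element of $\Sigma_N(\mathbb D_S)$ has the form
\[
g(x)=U(x)\cos(\lambda\pi Mx^2)+W(x)\sin(\lambda\pi Mx^2),
\]
where $U$ and $W$ are ordinary real networks of width $N$. If $M=0$ we take
$W=0$.

\emph{Step 1: Monotone pieces.}
The line can be cut into $O(N)$ intervals in whose interiors $U$ and $W$ are
monotone and do not change sign. This is clear for type (P). For
$\sigma=pe^{-t^2}$ we use \cite[Proposition 7]{KMV}: a nonzero real combination
of $k$ Gaussian densities with distinct variances has at most $2(k-1)$ real
zeros. As in Lemma~\ref{lem:reduce}, $U'$ and $W'$ are locally uniform limits of
such combinations with $k\le(2+\deg p)N$. A bound on sign changes passes to the
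limit, so $C(1+\deg p)N$ intervals suffice. For type (S) we may assume
$N\le\lambda$ and first apply Lemma~\ref{lem:reduce}(c). This replaces $N$ by
$N\lambda^\eta$ in the next step.

\emph{Step 2: Lower bound.}
Let $J\subset(-1,1)$ be a compact interval that avoids $0$ and the finitely many
solutions of $\Phi'(x)=\pm2\pi Mx$. Let $J'$ be its intersection with a piece
from Step 1. We claim that
\begin{equation}\label{eq:piece}
\Big|\int_{J'}ge^{\pm i\lambda\Phi}\,dx\Big|\le C\lambda^{-1/2}\|g\|_{L^2(J')},
\end{equation}
with $C$ depending on $J$ and $M$. Let $C_1$ be a large constant. If
$|J'|\le2C_1/\lambda$, the claim follows from the Cauchy--Schwarz inequality.
Otherwise this inequality handles the two end segments of length $C_1/\lambda$.

If $M\neq0$, each end segment contains a set of measure at least $c/\lambda$ on
which the cosine and sine have modulus at least $1/2$ and have the signs of $U$
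and $W$, respectively. There $|U|+|W|\le2|g|$. If $M=0$, this inequality holds
everywhere. Each end segment thus contains an interior point at which
$|U|+|W|\le C\lambda^{1/2}\|g\|_{L^2(J')}$. By monotonicity, the same bound holds
for the suprema and variations of $U$ and $W$ on the middle part. The phases
$\pm\pi Mx^2\pm\Phi$ have no stationary point on $J$, so one integration by parts
proves \eqref{eq:piece}.

Summing over the pieces gives
$|\int_Jge^{\pm i\lambda\Phi}|\le C(N/\lambda)^{1/2}\|g\|_{L^2(J)}$. The intervals
in \eqref{eq:steps} can be chosen to be of the above kind. Then \eqref{eq:corr}
forces $N\ge c\lambda$.

\emph{Step 3: Upper bound.}
By \eqref{eq:PR}, for large $n$ the function $\tilde\phi_n$ is within
$\varepsilon/2$ of a real function $v$ supported in $[-1,1]$ with $|v|\le C$ and
$|v'|\le C\lambda$. The functions $v\cos(\lambda\pi Mx^2)$ and
$v\sin(\lambda\pi Mx^2)$ obey bounds of the same form. Apply
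Lemma~\ref{lem:quasi} to a fixed multiple $u$ of each, with $u^y\equiv u(y)$,
$h=\delta/\lambda$ and a small fixed $\delta$. This gives ordinary networks
$U,W$ of width $O(\lambda)$ that approximate them within $\varepsilon/4$. The
corresponding $g$ is within $\varepsilon/2$ of $v$.
\end{proof}

For sums of Gaussians the estimate is uniform in both parameters.

\begin{theorem}[Gaussian rank of Fock states]\label{thm:fock}
There are absolute constants $c,C>0$ such that, for all $n,N\ge1$,
\[
c\min\{1,Nn^{-1/3}\}\le\mathcal F_N(\phi_n)\le C\min\{1,Nn^{-1/3}\}.
\]
For $0<\varepsilon<1$, the least $N$ such that
$\|\phi_n-g\|_2\le\varepsilon$ for some $g\in\G_N$ lies between
$c(1-\varepsilon^2)n^{1/3}$ and $C_\varepsilon n^{1/3}$.
\end{theorem}

\begin{proof}
Gaussians span a dense subspace, so we may assume that $n$ is large. We work with
$\tilde\phi_n$. Let $R_t$ be the unitary group $\phi_j\mapsto e^{-ijt}\phi_j$,
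conjugated by the dilation that takes $\phi_n$ to $\tilde\phi_n$. It is
metaplectic up to a phase, so it preserves $\G_N$. For all $g,v\in L^2(\R)$,
\[
\langle g,\tilde\phi_n\rangle\langle\tilde\phi_n,v\rangle
=\frac1{2\pi}\int_0^{2\pi}e^{int}\langle R_tg,v\rangle\,dt .
\]
Take $v=\mathbf 1_{[-1/2,1/2]}e^{i\lambda\Phi}$, and note that
$1\le|\Phi'''|\le2$ on this interval. By \eqref{eq:PR},
$|\langle\tilde\phi_n,v\rangle|\ge c$. Theorem~\ref{thm:vdc}(i) now gives
$|\langle g,\tilde\phi_n\rangle|^2\le CN\lambda^{-1/3}\|g\|_2^2$ for $g\in\G_N$.

For the reverse inequality we may assume that $N\le n^{1/3}$. Let
$h=c_3\lambda^{-1/3}$ with $c_3$ small, and let $T_y$ be the quadratic Taylor
polynomial of $\lambda\Phi$ at $y$. For $1\le j\le N$ set
$g_j(x)=\exp(-(x/h-j)^2+iT_{jh}(x))$. By \eqref{eq:PR}, uniformly in $j$,
\[
\int g_j\tilde\phi_n\,dx=2^{-1/2}\,i^nh\,\big(1+O(c_3^2)+o(1)\big).
\]
Here the region $|x|>1/2$ is exponentially small, and the branch
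$e^{i\lambda\Phi}$ contributes $O(1/\lambda)$ by integration by parts. Since
$\|\sum_jg_j\|_2^2\le CNh$, we obtain $\mathcal F_N(\phi_n)\ge cNh$.

The last assertion follows from the upper bound on $\mathcal F_N$ and from
Theorem~\ref{thm:wkb} with $\sigma(t)=e^{-t^2}$, whose approximants
\eqref{eq:chain} are sums of Gaussians.
\end{proof}

\subsection{Time-dependent solutions}

\begin{corollary}\label{cor:dyn}
Let $\sigma(t)=e^{-t^2}$, and let $V\in C^\infty(\R;\R)$ have bounded derivatives
of every order at least two. Let
\[
i\hbar\,\partial_t\psi=-\tfrac12\hbar^2\partial_x^2\psi+V\psi,\qquad\psi(0)=\phi_0 .
\]
If $V$ is a polynomial of degree at most two, then $\psi(t)\in\Sigma_2(\DM)$ for
all $t$ and $\hbar$. Otherwise there are $t_0,\varepsilon_0>0$ such that, for
fixed $0<t<t_0$ and $0<\varepsilon<\varepsilon_0$,
\[
\Ne(\psi(t);\DM)\asymp\hbar^{-1/3}\qquad\text{as }\hbar\to0 .
\]
\end{corollary}

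\begin{proof}
In the first case $\psi(t)$ is a Gaussian. In general, the WKB theorem
\cite[Chapter 1]{Carles} provides, for small $t$, smooth functions $\alpha$ and
$\varphi$ of $(t,x)$, independent of $\hbar$, such that
\[
\|\psi(t)-\alpha(t)e^{i\varphi(t)/\hbar}\|_2=O(\hbar),\qquad
\partial_t\varphi+\tfrac12(\partial_x\varphi)^2+V=0,\qquad\varphi(0)=0,\quad\alpha(0)=\phi_0 .
\]
The upper bound follows from Theorem~\ref{thm:wkb}. Choose a compact interval $J$
on which $|V'''|$ is positive and varies by at most a factor $3/2$. Since
$\partial_x^3\varphi=-tV'''+O(t^2)$ on $J$, Theorem~\ref{thm:vdc} applies to
$\varphi(t)/\hbar$ for small $t>0$, with $\Lambda\asymp t/\hbar$. For
$v=\mathbf 1_Je^{i\varphi(t)/\hbar}$ we have
$\langle\psi(t),v\rangle\to\int_J\alpha(t)$, which is bounded away from zero for
small $t$. Every $g$ within a small distance $\varepsilon_0$ of $\psi(t)$
therefore has $|\langle g,v\rangle|\ge c$. Lemma~\ref{lem:reduce}(a) and
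\eqref{eq:vdc} give the lower bound.
\end{proof}

\begin{remark}
The space-time gates $\cos(\pi z^TMz-\theta)$ of \cite{ACC}, with $z=(x,t)$, have
a quadratic phase on each time slice. By Fubini's theorem, the lower bounds for
$\DM$ thus also hold for shallow networks with these gates that approximate
$e^{-i(n+1/2)t}\phi_n(x)$ in $L^2(\R\times[0,1])$. Our results do not address the
deep architecture of \cite{ACC} or its training. We also leave open the optimal
width in higher dimensions, and whether the logarithm for type (P) and the weight
restriction for type (S) can be removed.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Additional Results}

The first lemma says that a complex line stays close to the curve
$\xi=\varphi'(x)$ only on a short set, whatever its slope.

\begin{lemma}\label{lem:count}
Let $\varphi\in C^3(J)$ be real with $1\le|\varphi'''|\le2$. Let $\ell$ be a
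complex affine function and $\psi=\ell-\varphi'$. For every $s>0$,
\[
\big|\{y\in J:\ |\psi(y)|\le32(s^2+s|\psi'(y)|)\}\big|\le Cs .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_1+i\psi_2$, so that $1\le|\psi_1''|\le2$ and $\psi_2$ is affine.
Put $s_1=96s$. At each point of the set, one of the following holds:
\[
|\psi_1|\le s_1^2,\qquad|\psi_1|\le s_1|\psi_1'|,\qquad
|\psi_2|\le s_1|\psi_2'|\ \text{ with }\psi_2'\ne0 .
\]
The third condition defines an interval of length $2s_1$. For the other two,
split $J$ into at most two intervals on which $\psi_1'$ does not change sign.
Take points $y_1,y_2$ at distance $d>0$ in one of them, with
$|\psi_1'(y_1)|\le|\psi_1'(y_2)|$. Then
\[
|\psi_1(y_2)-\psi_1(y_1)|\ge d|\psi_1'(y_1)|+d^2/2
\ge\max\{d^2/2,\ d|\psi_1'(y_2)|/4\}.
\]
If both points satisfy the first condition, then $d\le2s_1$. If both satisfy the
second, then $d\le8s_1$.
\end{proof}

\begin{lemma}\label{lem:test}
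Let $r\ge2$, and let $u\in L^2(\R)$ satisfy
$[u]_{E(r,r^2)}\le e^{-r}\|u\|_*$. If $\psi\in H^1(\R)$ is supported in $[-1,1]$,
then $|\langle u,\psi\rangle|\le Cr^{-3/2}\|u\|_*\|\psi\|_{H^1}$.
\end{lemma}

\begin{proof}
Normalize $\|u\|_*=\|\psi\|_{H^1}=1$, and put $E=E(r,r^2)$ and
$d\mu=dx\,d\xi/(2\pi\|\gamma_r\|_2^2)$. Moyal's identity reads
$\langle u,\psi\rangle=\int V_ru\,\overline{V_r\psi}\,d\mu$. The box $E$
contributes at most $e^{-r}\mu(E)^{1/2}\le Cr^{-3/2}$.

By Plancherel's theorem, the $x$-marginal of $|V_ru|^2d\mu$ is
$|u|^2*\gamma_{2r}$, and likewise for $\psi$. Hence
\[
\int(1+|x|)^{-2}|V_ru|^2\,d\mu\le C,\qquad
\int_{|x|>2}(1+|x|)^2|V_r\psi|^2\,d\mu\le Ce^{-r/2}.
\]
Also
$\int\xi^2|V_r\psi|^2d\mu=\|\psi'\|_2^2+\frac r2\|\psi\|_2^2\le Cr$. Outside $E$
we have $|x|>2$ or $|\xi|>r^2$, so
$\int_{E^c}(1+|x|)^2|V_r\psi|^2d\mu\le Cr^{-3}$. The Cauchy--Schwarz inequality
finishes the proof.
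\end{proof}

\begin{lemma}\label{lem:quasi}
Let $\kappa$ have bounded variation, rapid decay and integral one. Let $J$ be a
compact interval, $h>0$ and $0<\delta\le1$. Suppose that $u:J\to\mathbb C$ and
$u^y:\R\to\mathbb C$, for $y\in J$, are bounded by one, and that
$|u^y(x)-u(x)|\le\delta(1+|x-y|/h)^3$ for $x,y\in J$. Then, for all $x\in\R$,
\[
\Big|\delta\sum_{y\in J\cap\delta h\mathbb Z}\kappa\Big(\frac{x-y}h\Big)u^y(x)-\mathbf 1_J(x)u(x)\Big|
\le C_\kappa\delta\,\mathbf 1_J(x)+C_\kappa\Big(1+\frac{\dist(x,\partial J)}h\Big)^{-2}.
\]
\end{lemma}

\begin{proof}
For $x\notin J$, use the decay of $\kappa$. For $x\in J$, replacing $u^y(x)$ by
$u(x)$ costs at most $C_\kappa\delta$. Extending the sum to all of
$\delta h\mathbb Z$ costs at most the last term on the right. The full Riemann
sum $\delta\sum_{j\in\mathbb Z}\kappa(x/h-\delta j)$ differs from $1$ by at most
$\delta$ times the variation of $\kappa$.
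\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
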